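\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage[letterpaper,margin=3.2cm]{geometry}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\sfB}{\mathsf{B}}
\newcommand{\sfO}{\mathsf{O}}
\newcommand{\rd}{{\rm d}}
\newcommand{\Winf}{W_{2,\ell^\infty}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title[Delocalization of bias depends on the integrator]{Delocalization of bias depends on the integrator: unadjusted HMC versus BAOAB}
\author{Claude}
\date{Autonomous unpublished manuscript}

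\begin{document}

\begin{abstract}
Unadjusted Hamiltonian Monte Carlo (HMC) and the BAOAB scheme are known to have nearly dimension-free marginal bias on the same classes of targets. We ask whether this \emph{delocalization of bias} is a property of the target alone, and show that it is not. On a well-conditioned target with one scale parameter, HMC with step size $h$ has a bias of at least a constant times $h^2\sqrt d$ in a single coordinate, while BAOAB has bias $O(h^2)$ in the full $W_2$ distance. The second statement follows from a bound for all smooth strongly log-concave targets, in which the usual factor $\sqrt d$ is replaced by the fluctuation of the Hessian in Frobenius norm. For slowly varying Hessians, which may be dense and far from diagonal, we show that only a shift of the mean can obstruct delocalization. As a result, in well-conditioned regression with $n$ observations of comparable leverage, BAOAB delocalizes for every design and data set once $n\gtrsim d^{3/2}$. For HMC the threshold is $n\asymp d^2$ up to logarithms, and logistic regression attains it. Moving the momentum refreshment of HMC by half a step gives it the guarantees of BAOAB.
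\end{abstract}

\maketitle

\section{Introduction}

Unadjusted Hamiltonian Monte Carlo (HMC) and underdamped Langevin samplers for a target $\pi\propto\exp(-V)$ on $\bR^d$ are assembled from three maps of the position $q$ and the momentum $p$:
\begin{equation}
\begin{gathered}
\sfA_h(q,p)=(q+hp,\,p)\,,\qquad \sfB_h(q,p)=(q,\,p-h\nabla V(q))\,,\\
\sfO(q,p)=(q,\,\eta p+\sqrt{1-\eta^2}\,\xi)\,.
\end{gathered}
\end{equation}
Here $\eta\in[0,1)$, and $\xi\sim\mathcal N(0,I)$ is drawn anew at each use. The Verlet integrator can be arranged in two ways:
\begin{equation}
\text{endpoint step: }\ \sfB_{h/2}\sfA_h\sfB_{h/2}\,,\qquad\qquad
\text{midpoint step: }\ \sfA_{h/2}\sfB_h\sfA_{h/2}\,.
\end{equation}
A \emph{cycle} consists of $m\geq1$ steps of one kind followed by the refreshment $\sfO$. We speak accordingly of \emph{endpoint schemes} and \emph{midpoint schemes}. The times at which $\nabla V$ is evaluated are called \emph{nodes}, and the sampler reports the position at a node. Both kinds use one gradient per step. They differ in whether the momentum is refreshed at a node or halfway between two nodes.

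The endpoint scheme with $\eta=0$ is unadjusted leap-frog HMC. With $m=1$ it is OBABO, and with $m=1$, $\eta=0$ it is the unadjusted Langevin algorithm (ULA) with step size $h^2/2$. The midpoint scheme with $m=1$ and $\eta=e^{-\gamma h}$ generates the positions of BAOAB with friction $\gamma$, and $\eta=0$ gives the Leimkuhler--Matthews integrator \cite{LM13a}. We call the midpoint scheme with $\eta=0$ and general $m$ \emph{midpoint HMC}.

With $\beta$ an upper bound for the Hessian, we assume throughout that
\begin{equation}
\label{eqn-step}
b\coloneqq\frac{mh}{1-\eta}\leq\frac1{2\sqrt\beta}\,.
\end{equation}
This includes the parameters used in \cite{CCNW26} for both samplers. Under Assumption~\ref{ass-convex} below, the position at any fixed node of the cycle has a limiting law, which we denote by $\pi_h$. Our bounds hold for every choice of the node.

\subsection{Motivation}
Chen, Cheng, Niles-Weed and Weare \cite{CCNW24} measure the bias in the metric
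\[
\Winf(\pi_h,\pi)=\inf\big\{(\bE|X-Y|_{\ell^\infty}^2)^{1/2}:\ X\sim\pi_h,\ Y\sim\pi\big\}\,.
\]
Multiplied by $\sqrt K$, it bounds the $W_2$ bias of every $K$-dimensional marginal. The bias is \emph{delocalized} if this distance depends on $d$ only through logarithms. Delocalization was proved for ULA on Gaussian targets and under sparse or weak interactions \cite{CCNW24,LZ25}. In \cite{CCNW26} it was extended to HMC and BAOAB on the same classes, and both main theorems there give the two samplers identical bounds. The standard counterexample, a rotated product measure \cite{CCNW24}, is also explained by the structure of the target. This raises a question.
\begin{quote}
\emph{Is delocalization a property of the target alone, or can it hold for one of these samplers and fail for the other?}
\end{quote}
There is one known asymmetry: BAOAB has no bias on Gaussian targets \cite{LM13b}. This does not settle the question, because HMC is delocalized on Gaussians too. We show that the difference becomes decisive once a coordinate is coupled nonlinearly to many nearly Gaussian ones, as a scale parameter or a regression intercept is.

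\subsection{Literature review}
The closest works are \cite{CCNW24,LZ25,CCNW26}. Apart from Gaussians, their delocalization theorems restrict the zero pattern or the absolute row sums of the Hessian. Lacker and Zhou \cite{LZ25} also point out that the bias of a typical coordinate is always controlled by the global $W_2$ bias. The difficulty therefore lies with distinguished coordinates, such as those in our examples. The first-order expansion of the ULA bias in fixed dimension is discussed in \cite{CCNW24}. Our lower bounds need a remainder estimate that remains useful when $h$ is fixed and $d\to\infty$.

For the global $W_2$ bias of BAOAB, Leimkuhler, Paulin and Whalley \cite{LPW24} prove a bound of order $h\sqrt d$, and second-order bounds under more smoothness. Endpoint schemes are treated in \cite{GLMM25}, and Pedrotti and Whalley \cite{PW26} recently obtained the optimal order for ULA without third derivatives. All these bounds grow at least like $\sqrt d$. Other methods integrate a known quadratic part of $V$ exactly \cite{BPSS11,Sch26}. The schemes studied here use only $\nabla V$, and the quadratic part enters only the proof.

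We use several existing ideas. Comparison with exact Hamiltonian flow interrupted by refreshments comes from \cite{LPW24,CCNW26}. Our stability estimate is a version of the contraction results in \cite{CV19,LPW24,GLMM25}. The conjugacy of the Verlet step to a rotation for harmonic forces, and the use of a processing map, are classical \cite{HLW06,BCS14}. Midpoint refreshment for general thermostats is known in molecular dynamics as the middle scheme \cite{ZLC17}, so we do not claim midpoint HMC as a new algorithm. Finally, our results have statistical analogues. The scales $d^{3/2}$ and $d^2$ occur in normal approximation for regression \cite{Por85}, and Gaussian variational inference locates the posterior mean more accurately than the Laplace approximation \cite{KR24}.

\subsection{Main results}
We work in the standard strongly log-concave setting.

\begin{assumption}
\label{ass-convex}
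$V\in C^2(\bR^d)$ and $\alpha I\preceq\nabla^2V\preceq\beta I$, where $0<\alpha\leq\beta<\infty$.
\end{assumption}

Write $\mu$ and $\mu_h$ for the means of $\pi$ and $\pi_h$. Our first theorem answers the question. Fix $G\in C_c^\infty(\bR^2)$ with $G(s,r)=s(r-1)$ near $(0,1)$, and let
\begin{equation}
\label{eqn-scale-model}
V(x)=\frac12|x|^2+\varepsilon d\,G\Big(\frac{x^{(1)}}{\sqrt d},\frac{|x|^2}{d}\Big)\,.
\end{equation}
Where the cutoff is inactive, the perturbation equals $\varepsilon x^{(1)}(|x|^2-d)/\sqrt d$. Thus $x^{(1)}$ sets the common precision of the other coordinates, as in a hierarchical model.

\begin{theorem}[separation]
\label{thm-separation}
There are $\varepsilon,h_0,C>0$, depending only on $G$, such that \eqref{eqn-scale-model} satisfies Assumption~\ref{ass-convex} with $\alpha=3/4$, $\beta=5/4$ and the following hold for all $d$.
\begin{enumerate}
\item[(a)] Every midpoint scheme satisfies $W_2(\pi_h,\pi)\leq Ch^2/b\leq Ch$.
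\item[(b)] Every endpoint scheme with $d^{-1/2}\leq h\leq h_0$ satisfies
\[
\Winf(\pi_h,\pi)\geq|\mu_h^{(1)}-\mu^{(1)}|\geq\frac\varepsilon8\,h^2\sqrt d\,.
\]
\end{enumerate}
\end{theorem}

At fixed friction $b$ is of order one. By Proposition~\ref{prop-stability}, BAOAB then samples the whole vector to $W_2$ accuracy $\delta$ with $O(\delta^{-1/2}\log(d/\delta))$ gradients. HMC with $h\leq h_0$ needs $h=O(d^{-1/4})$ to keep the bias of one coordinate bounded.

Part (a) is an instance of a general bound. With $|\cdot|_F$ the Frobenius norm, define
\[
\bar H=\bE_\pi\nabla^2V\,,\qquad
\chi_2=\big(\bE_\pi|\nabla^2V-\bar H|_F^2\big)^{1/2}\,,\qquad
\chi_3=\big(\bE_\pi|\nabla^3V|_F^2\big)^{1/2}\,,
\]
and set $\chi_3=\infty$ if $V\notin C^3$. The Poincar\'e inequality gives $\chi_2\leq\chi_3/\sqrt\alpha$.

\begin{theorem}[midpoint schemes]
\label{thm-midpoint}
Under Assumption~\ref{ass-convex}, every midpoint scheme satisfies, with an absolute constant $C$,
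\begin{equation}
W_2(\pi_h,\pi)\leq\frac C\alpha\min\Big\{h\chi_2\,,\ h^2\Big(\chi_3+\frac{\chi_2}b\Big)\Big\}\,.
\end{equation}
\end{theorem}

Since $\chi_2\leq\beta\sqrt d$, this recovers the $h\sqrt d$ scaling of \cite{LPW24}. It also recovers exactness on Gaussians, where $\chi_2=0$. If $V$ is any quadratic plus a function of $k$ linear forms, then $\chi_2\leq\beta\sqrt k$. For \eqref{eqn-scale-model}, $\chi_3$ is bounded although the nonlinearity involves every coordinate.

We next consider targets for which $\chi_2$ may be large. The following condition places no restriction on the constant part of the Hessian.

\begin{assumption}[slowly varying Hessian]
\label{ass-slow}
There are vectors $\theta_1,\dots,\theta_n$ of norm at most one such that, with $|x|_*=\max_j|\theta_j\cdot x|$ and $\Lambda=\log(8(n+d))$,
\[
|\nabla^2V(x)-\nabla^2V(x')|\leq L|x-x'|_*\quad\text{for all }x,x'\,,\qquad L\sqrt\Lambda\leq c_0\,.
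\]
Here $c_0\in(0,1]$ is a sufficiently small constant depending only on $\alpha,\beta$.
\end{assumption}

\begin{theorem}[reduction to the mean]
\label{thm-mean}
Let Assumptions~\ref{ass-convex} and~\ref{ass-slow} hold. Let $\pi_h^\circ,\pi^\circ$ be the centered versions of $\pi_h,\pi$, and let $B_*$ be the maximum of $|\mu_h-\mu|_*$ over the nodes of a cycle.
\begin{enumerate}
\item[(a)] Schemes of both kinds satisfy
\[
\Winf(\pi_h^\circ,\pi^\circ)\leq C\sqrt\Lambda\,(h+LB_*)\,.
\]
In particular, $\Winf(\pi_h,\pi)\leq Ch\sqrt\Lambda$ if $V$ is even.
\item[(b)] Every midpoint scheme with $hL\chi_2\leq c_0$ satisfies
\[
\Winf(\pi_h,\pi)\leq Ch\sqrt\Lambda\,(1+L\chi_2)\,.
\]
\end{enumerate}
The constant $C$ depends only on $\alpha,\beta$.
\end{theorem}

The hypotheses are invariant under rotations, so the conclusions hold in every orthonormal basis. They apply to regression with an arbitrary design matrix.

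\begin{corollary}[regression]
\label{cor-regression}
Let $A\in\bR^{n\times d}$ have operator norm at most one and rows $a_j$ with $|a_j|\leq\ell$.
\begin{enumerate}
\item[(a)] Let $V(x)=\frac12x^\top Qx+\sum_j\phi_j(a_j\cdot x)$ satisfy Assumption~\ref{ass-convex}, with $\phi_j\in C^3$, $|\phi_j'''|\leq1$ and $\ell\sqrt\Lambda\leq c_0$. Then
\[
\Winf(\pi_h,\pi)\leq
\begin{cases}
Ch\sqrt\Lambda\,(1+\ell^2\sqrt d)&\text{for midpoint schemes with }h\ell^2\sqrt d\leq c\,,\\
Ch\,(\sqrt\Lambda+\ell\sqrt d)&\text{for endpoint schemes,}
\end{cases}
\]
where $c,C>0$ depend only on $\alpha,\beta$.
\item[(b)] Let $y=Ax+w$, where $x\sim\mathcal N(0,I)$ and the noise $w$ is independent of $x$ with density proportional to $\exp(-\sum_j\phi(w^{(j)}))$. Suppose $\phi\in C^3$ is even, $|\phi'''|\leq1$, and $\phi''$ is bounded above and below by positive constants. Let $\pi^y$ be the posterior of $x$, and let $\beta$ in \eqref{eqn-step} bound the Hessian of the joint potential of $(x,y)$. If $\ell\sqrt\Lambda\leq c$, then schemes of both kinds satisfy
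\[
\bE_y\,\Winf^2(\pi_h^y,\pi^y)\leq Ch^2\Lambda\,,
\]
where $c,C>0$ depend only on $\phi$.
\end{enumerate}
\end{corollary}

When the rows have comparable norms, $\ell^2\lesssim d/n$. Part (a) then gives delocalization for $n\gtrsim d^{3/2}$ with midpoint schemes and for $n\gtrsim d^2$ with endpoint schemes. In the symmetric model of part (b), $n\gtrsim d\log n$ suffices for both.

The exponent $2$ for endpoint schemes is sharp. Consider covariates $z_1,\dots,z_n\in\{\pm1\}^d$ whose first entry, the intercept, equals $1$. Assume that $\sum_jz_jz_j^\top=nI$ and that changing the signs of the last $d-1$ entries permutes the list of covariates. Assume that the responses $y_j\in\{0,1\}$ satisfy $\sum_jy_jz_j=\frac n4e_1$. Such data exist whenever $n\geq8d$ is a power of two. Take $d-1$ columns of a Hadamard matrix of order $n/8$, append the negated rows, add the intercept, and repeat each row four times with one success. The ridge logistic posterior, scaled to have variances of order one, has potential
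\begin{equation}
\label{eqn-logistic}
V(x)=\frac12|x|^2+\sum_{j=1}^n\Big[\phi\Big(\frac{z_j\cdot x}{\sqrt n}\Big)-y_j\frac{z_j\cdot x}{\sqrt n}\Big]\,,\qquad\phi(t)=\log(1+e^t)\,.
\end{equation}
Here $\alpha=1$ and $\beta=5/4$. Let $t_0<0$ solve $t_0+\phi'(t_0)=1/4$, and put $c_\star=\phi'''(t_0)/(8+8\phi''(t_0))>0$.

\begin{theorem}[logistic regression]
\label{thm-logistic}
Let $V$ be given by \eqref{eqn-logistic}, with $n\geq d^{4/3}$ and $n$ larger than an absolute constant. Every midpoint scheme satisfies
\[
\Winf(\pi_h,\pi)=O(h\sqrt{\log n})\,,\qquad W_2(\pi_h,\pi)=O\Big(h\sqrt{d/n}+h\,d^{3/2}/n\Big)\,,
\]
whereas every endpoint scheme satisfies
\[
\Winf(\pi_h,\pi)=\Big(c_\star+O\big(h^2+\sqrt{d/n}\big)\Big)\frac{h^2d}{\sqrt n}+O(h\sqrt{\log n})\,.
\]
The leading term is the bias in the mean of the intercept. The implied constants are absolute.
\end{theorem}

For example, let $n\asymp d^{7/4}$ and fix a small $h$. As $d\to\infty$, the bias of BAOAB for the whole posterior tends to zero. HMC misplaces the intercept by a number of posterior standard deviations of order $h^2d^{1/8}$.

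\subsection{Organization of this paper}
Section~\ref{sec-sketch} explains the argument. Section~\ref{sec-comparison} states the stability and comparison estimates, and Section~\ref{sec-mean} treats the mean. Section~\ref{sec-conclusion} discusses limitations. The proofs are in the appendices.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and the corresponding operator norm, $x^{(i)}$ for the coordinates of $x$, and $\|X\|_p=(\bE|X|^p)^{1/p}$. The length of a cycle is $\tau=mh$, so $h\leq\tau\leq b$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $\alpha,\beta$. They never depend on $d,n,h,m$ or $\eta$.

\section{Sketch of Techniques}
\label{sec-sketch}

\subsection{Integrators as quadrature rules}
Between refreshments, both kinds of scheme solve
\begin{equation}
\label{eqn-quadrature}
\rd q=p\,\rd t\,,\qquad\rd p=-\nabla V(q)\,\nu(\rd t)\,.
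\end{equation}
On each step, $\nu$ places either mass $h/2$ at both ends or mass $h$ at the middle. Taking $\nu$ to be Lebesgue measure gives the exact Hamiltonian flow. The three measures agree on affine functions over each step, and one stability estimate covers all of them.

\subsection{Where the force is evaluated}
Write
\[
\nabla V(x)=\bar Hx+N(x)\,.
\]
We compare the sampler with an exact flow whose mass matrix is chosen so that the linear part $\bar Hx$ causes no local error. This flow preserves $\pi$, and along it the time derivative of $N$ has size $\chi_2$.

A midpoint scheme evaluates $N$ essentially on this flow, so only the variation of $N$ over a step contributes. An endpoint scheme evaluates $N$ near $x+\frac{h^2}8\nabla V(x)$ with $x\sim\pi$. That displacement has length of order $h^2\sqrt d$. It produces a mean force of about $\frac{h^2}8\bE_\pi\nabla\Delta V$, which can point along one coordinate and can have size $h^2\sqrt d$ even when $\chi_2$ is bounded.

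\subsection{Concentration of the coupling error}
The proofs in \cite{CCNW26} bound propagators in the $\ell^\infty$ operator norm. For dense Hessians that norm can be of order $\sqrt d$. We instead regard the coupling error as a function of the random inputs and bound its derivative in $\ell^2$. Concentration of measure turns this into an $\ell^\infty$ bound on the fluctuations. The derivative depends in turn on the $|\cdot|_*$ seminorm of the error, and Assumption~\ref{ass-slow} closes the estimate. Only the mean remains to be computed.

\section{Stability and Comparison Bounds}
\label{sec-comparison}

\subsection{Propagators}
Let $\nu$ be any of the three measures above, and let $H(t)$ be measurable and symmetric with $\alpha I\preceq H(t)\preceq\beta I$. For vector measures $\mathfrak f,\mathfrak g$, consider
\begin{equation}
\label{eqn-linear}
\rd u=w\,\rd t+\mathfrak g(\rd t)\,,\qquad \rd w=-H(t)u\,\nu(\rd t)+\mathfrak f(\rd t)\,,
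\end{equation}
where $w$ is multiplied by $\eta$ at the end of each cycle. Operations at the same instant are performed successively, in the order of the scheme. Two half kicks at the same node may use different matrices $H$, and atoms of $\mathfrak f,\mathfrak g$ may be inserted between any two operations.

\begin{proposition}
\label{prop-stability}
With $\varrho=\alpha b/32$ and an absolute constant $C$,
\[
|u(t)|+b|w(t)|\leq Ce^{-\varrho t}\big(|u(0)|+b|w(0)|\big)+C\int_{[0,t]}e^{-\varrho(t-s)}\big(|\mathfrak g|+b|\mathfrak f|\big)(\rd s)\,.
\]
Moreover, under Assumption~\ref{ass-convex}, each scheme has a unique invariant law, which attracts in $W_2$ every initial law with a finite second moment.
\end{proposition}

The proof is in Appendix~\ref{app-stability}. We often combine this estimate with
\begin{equation}
\label{eqn-sum}
bh\sum_{k\geq0}e^{-\varrho kh}\leq C/\alpha\,.
\end{equation}

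\subsection{An exact flow adapted to the integrator}
Define the commuting symmetric matrices
\[
\Omega=\bar H^{1/2}\,,\qquad\Theta=2\arcsin(h\Omega/2)\,,\qquad M=\Theta(h\Omega)^{-1}\,,\qquad\Gamma=\cos(\Theta/2)\,,
\]
and set
\begin{equation}
\label{eqn-D}
D=\begin{cases}(\Gamma-I)\bar H^{-1}&\text{for midpoint schemes,}\\(\Gamma^{-1}-I)\bar H^{-1}&\text{for endpoint schemes.}\end{cases}
\end{equation}
We have $\Gamma^2=I-h^2\bar H/4$. By \eqref{eqn-step}, $I\preceq M\preceq2I$ and $|D|\leq h^2$. For endpoint schemes, $D=\frac{h^2}8I+O(h^4)$.

\begin{lemma}
\label{lem-affine}
Let $g$ be affine with linear part $\bar H$. Let $\dot Y=MP$, $\dot P=-Mg(Y)$ and $\hat Y=Y+Dg(Y)$. One step of the integrator, with $g$ in place of $\nabla V$, maps $(\hat Y(0),P(0))$ to $(\hat Y(h),P(h))$. A midpoint step evaluates $g$ at $Y(h/2)$.
\end{lemma}

For midpoint schemes this lemma leads to Theorem~\ref{thm-midpoint}. For endpoint schemes it gives the following counterpart. Both are proved in Appendix~\ref{app-comparison}.

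\begin{proposition}
\label{prop-endpoint}
Let Assumption~\ref{ass-convex} hold. For an endpoint scheme, let $\hat\pi$ be the image of $\pi$ under $x\mapsto x+D\nabla V(x)$, and let $f(x)=N(x+D\nabla V(x))-N(x)$. Then, with an absolute constant $C$,
\[
W_2(\pi_h,\hat\pi)\leq\frac C\alpha\big(h\chi_2+\|f\|_{L^2(\pi)}\big)\,.
\]
\end{proposition}

\subsection{Fluctuations}
To cover random data, we allow additional variables $y$ that the sampler does not update. They may be absent.

\begin{proposition}
\label{prop-fluctuation}
Let $V(x,y)$ satisfy Assumption~\ref{ass-convex} jointly in $(x,y)$. Suppose its full Hessian satisfies the bound of Assumption~\ref{ass-slow} as a function of $x$, uniformly in $y$. Draw $(X(0),y)$ from the density proportional to $e^{-V}$, together with an independent standard normal momentum. From this state, run a scheme $X(t)$ and the exact dynamics $Y(t)$ for $V(\cdot,y)$, with the same refreshments. Then $Z=X-Y$ satisfies
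\begin{equation}
\label{eqn-fluctuation}
\limsup_t\big\||Z(t)-\bE Z(t)|_{\ell^\infty}\big\|_2\leq C\sqrt\Lambda\,\Big(h+L\limsup_t|\bE Z(t)|_*\Big)\,,
\end{equation}
where $t\to\infty$ along the nodes. Also, $\||X(t)-\bE X(t)|_*\|_2\leq C\sqrt\Lambda$ for all $t$.
\end{proposition}

See Appendix~\ref{app-fluctuation} for the proof.

\section{The Bias of the Mean}
\label{sec-mean}

For each node $t$ of the cycle, with its limiting law $\pi_h$, put $F_t=\bE_{\pi_h}N-\bE_\pi N$.

\begin{lemma}
\label{lem-mean}
Under Assumption~\ref{ass-convex}, for every vector $\bar F$,
\[
|\mu_h-\mu+\bar H^{-1}\bar F|\leq C\max_t|F_t-\bar F|\,.
\]
If $e_1$ is an eigenvector of $\bar H$, the same inequality holds for the first coordinates alone.
\end{lemma}

The comparison bounds control $F_t$. In the symmetric situation of our two examples, they yield an expansion with an explicit remainder.

\begin{proposition}
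\label{prop-first-coordinate}
Let $V\in C^3$ satisfy Assumption~\ref{ass-convex} and be even in $(x^{(2)},\dots,x^{(d)})$. Suppose $L_1\coloneqq\sup_x|\nabla^2\partial_1V(x)|<\infty$. Then $\mu$ and $\mu_h$ are multiples of $e_1$. Midpoint schemes satisfy
\[
|\mu_h^{(1)}-\mu^{(1)}|\leq CL_1\sqrt d\;h\chi_2\,,
\]
and endpoint schemes satisfy
\[
\Big|\mu_h^{(1)}-\mu^{(1)}+\frac{h^2}{8\bar H_{11}}\,\bE_\pi\partial_1\Delta V\Big|\leq CL_1h^4d+CL_1\sqrt d\,\big(h\chi_2+\|f\|_{L^2(\pi)}\big)\,.
\]
\end{proposition}

Appendix~\ref{app-assembly} proves these two statements and the remaining main results.

\section{Conclusions and Discussions}
\label{sec-conclusion}

Two samplers with the same cost, the same order and the same contraction estimate can differ by a factor of $\sqrt d$ in the bias of a single coordinate. The cause is the placement of the refreshment. Within the range \eqref{eqn-step}, no choice of integration time or friction removes the effect in our examples, while midpoint HMC removes it at no extra cost.

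We do not claim that midpoint schemes always delocalize. The rotated product construction of \cite{CCNW24} applies to any of these schemes that has a biased mean on some one-dimensional target, and there $\chi_2$ is of order $\sqrt d$. We have not shown that the exponents $3/2$ and $4/3$ for midpoint schemes are sharp. Our proofs also need global strong convexity, which is why the prior in \eqref{eqn-logistic} is as strong as the likelihood. Weak priors, small friction, and the regime $n\asymp d$, where Assumption~\ref{ass-slow} is no longer guaranteed, are not covered.

\appendix

\section{Bounds for Propagators}
\label{app-stability}

\begin{proof}[Proof of Proposition~\ref{prop-stability}]
By superposition it suffices to take $\mathfrak f=\mathfrak g=0$ and to bound the propagator from time $s$ to time $t$ by $Ce^{-\varrho(t-s)}$ in the norm $|u|+b|w|$.

\smallskip\noindent\textbf{Part of a cycle.}
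Start from $(u_0,w_0)$ at any stage, and let $U$ be the supremum of $|u|$ over the rest of that cycle. Then
\[
U\leq|u_0|+\tau|w_0|+\beta\tau^2U\,,\qquad b|w|\leq b|w_0|+\beta b\tau U\,.
\]
Since $\tau\leq b$ and $\beta b^2\leq1/4$, this propagator is bounded by an absolute constant.

\smallskip\noindent\textbf{A full cycle.}
Use the coordinates $z=bw$ and $v=u+z$, with subscripts $0$ and $1$ for their values before and after the cycle $[0,\tau]$. As $\tau+\eta b=b$,
\[
v_1=v_0-\int(b-s)Hu\,\rd\nu\,,\qquad z_1=\eta z_0-\eta b\int Hu\,\rd\nu\,.
\]
Define
\[
\mathcal E=\int(b-s)\,u^\top Hu\,\rd\nu\,,\qquad R=\int(b-s)|Hu|\,\rd\nu\,,\qquad a=\int(b-s)\,\rd\nu=\tau\Big(b-\frac\tau2\Big)\,.
\]
Then $a\geq\tau b/2$ and $\beta a\leq(1-\eta)/4$. Cauchy--Schwarz and $|Hu|^2\leq\beta u^\top Hu$ give $R^2\leq(1-\eta)\mathcal E/4$. The integral equation for $u$ gives
\begin{equation}
\label{eqn-u-v}
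|u(s)-v_0|\leq|z_0|+R\qquad(0\leq s\leq\tau)\,.
\end{equation}
Also $|z_1|\leq\eta|z_0|+R$, because $\eta b\leq b-s$. Consequently,
\[
|v_1|^2\leq|v_0|^2-2\mathcal E+2R(|z_0|+R)+R^2\,,\qquad|z_1|^2\leq\eta|z_0|^2+\frac{R^2}{1-\eta}\,.
\]
We add these and use $2R|z_0|\leq\frac{1-\eta}2|z_0|^2+\frac{2R^2}{1-\eta}$. The terms in $R^2$ total at most $6R^2/(1-\eta)\leq\frac32\mathcal E$, so
\begin{equation}
\label{eqn-dissipation}
|v_1|^2+|z_1|^2\leq|v_0|^2+|z_0|^2-\tfrac12\big(\mathcal E+(1-\eta)|z_0|^2\big)\,.
\end{equation}
Some $s$ satisfies $\alpha a|u(s)|^2\leq\mathcal E$. By \eqref{eqn-u-v},
\[
\alpha a\big(|v_0|^2+|z_0|^2\big)\leq3\mathcal E+4\alpha a|z_0|^2+3\alpha aR^2\leq4\mathcal E+(1-\eta)|z_0|^2\,.
\]
With \eqref{eqn-dissipation}, this shows that a cycle multiplies $|v|^2+|z|^2$ by at most $1-\alpha a/8\leq e^{-2\varrho\tau}$. The norm $(|v|^2+|z|^2)^{1/2}$ is equivalent to $|u|+b|w|$ with absolute constants, which proves the estimate.

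The difference of two synchronously coupled copies of a scheme solves the homogeneous system with averaged Hessians. A cycle is therefore a strict contraction in the Wasserstein distance of this norm, and the last assertion follows.
\end{proof}

\section{Discretization Error Analysis}
\label{app-comparison}

All constants in this appendix are absolute.

\begin{proof}[Proof of Lemma~\ref{lem-affine}]
After a translation, $g(x)=\bar Hx$. Then $\hat Y=\Gamma Y$ for midpoint steps and $\hat Y=\Gamma^{-1}Y$ for endpoint steps. We have $\cos\Theta=I-h^2\bar H/2$ and $\sin\Theta=h\Omega\Gamma$. The flow over time $h$, the midpoint step and the endpoint step have the respective matrices
\[
\begin{bmatrix}\cos\Theta&h\Gamma\\-h\bar H\Gamma&\cos\Theta\end{bmatrix},\qquad
\begin{bmatrix}\cos\Theta&h\Gamma^2\\-h\bar H&\cos\Theta\end{bmatrix},\qquad
\begin{bmatrix}\cos\Theta&hI\\-h\bar H\Gamma^2&\cos\Theta\end{bmatrix}.
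\]
The last two are the conjugates of the first by $\diag(\Gamma,I)$ and $\diag(\Gamma^{-1},I)$. Finally,
\[
\Gamma Y(0)+\tfrac h2P(0)=\cos(\Theta/2)Y(0)+\Omega^{-1}\sin(\Theta/2)P(0)=Y(h/2)\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-midpoint} and Proposition~\ref{prop-endpoint}]
Let $(Y,P)$ start from $\pi\otimes\mathcal N(0,I)$ and follow
\[
\dot Y=MP\,,\qquad\dot P=-M\nabla V(Y)\,,
\]
with the refreshment $\sfO$ at the end of each cycle. This flow preserves volume, and it preserves $V(Y)+|P|^2/2$ because $M$ is symmetric. Hence $(Y(t),P(t))\sim\pi\otimes\mathcal N(0,I)$ for all $t$. Put $\hat Y=Y+D\nabla V(Y)$. Start the sampler at $(\hat Y(0),P(0))$ and give it the same refreshments.

\smallskip\noindent\textbf{Freezing the nonlinear force.}
Consider one step, which we label $[0,h]$. Write $N_t=N(Y(t))$ and
\[
\omega=\int_0^h|\dot N_t|\,\rd t\,,\qquad\iota=\Big|\int_0^h(N_t-N_{h/2})\,\rd t\Big|\leq h\omega\,.
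\]
Let $(Y_g,P_g)$ be the flow of Lemma~\ref{lem-affine} for $g(x)=\bar Hx+N_{h/2}$ that agrees with $(Y,P)$ at time $h/2$. The differences $e=Y-Y_g$ and $r=P-P_g$ vanish at $h/2$ and satisfy
\[
\dot e=Mr\,,\qquad\dot r=-M\bar He-M(N_t-N_{h/2})\,.
\]
Variation of constants gives $|e|\leq Ch^2\omega$ and $|r|\leq Ch\omega$. It follows that
\[
|\hat Y-\hat Y_g|=|e+D(\bar He+N_t-N_{h/2})|\leq Ch^2\omega\,,\qquad|r(h)-r(0)|\leq C(\iota+\beta h^3\omega)\,.
\]
Let $\Psi_g$ be one step of the integrator with force $g$. This map is affine. By the matrices above, it changes an increment of size $(O(h^2\omega),O(h\omega))$ by $(O(h^2\omega),O(\beta h^3\omega))$. Lemma~\ref{lem-affine} therefore yields
\begin{equation}
\label{eqn-local}
\Psi_g(\hat Y(0),P(0))=(\hat Y(h),P(h))+\big(O(h^2\omega),\,O(\iota+\beta h^3\omega)\big)\,.
\end{equation}

\smallskip\noindent\textbf{Restoring the force.}
Let $\Psi$ be the step with force $\nabla V$. The two forces differ by $N(x)-N_{h/2}$, and $N$ is $\beta$-Lipschitz.

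A midpoint step evaluates the force at
\begin{equation}
\label{eqn-node}
\hat Y(0)+\tfrac h2P(0)=Y(h/2)+O(h^2\omega)\,.
\end{equation}
There the forces differ by $O(\beta h^2\omega)$, so \eqref{eqn-local} also holds for $\Psi$.

For an endpoint step, put $\omega'=\omega+|f(Y(0))|+|f(Y(h))|$. The forces differ by at most $\omega'$ at $\hat Y(0)$. The second evaluation thus takes place within $O(h^2\omega')$ of $\hat Y(h)$, where they differ by $O(\omega')$. Hence the local error of $\Psi$ is $(O(h^2\omega'),O(h\omega'))$.

\smallskip\noindent\textbf{Summing the errors.}
The difference of $\Psi$ at two states is one step of the homogeneous system \eqref{eqn-linear} with averaged Hessians. So the difference $E_k$ between the sampler and $(\hat Y,P)$ at time $kh$ solves \eqref{eqn-linear}, with the local errors as atoms of $\mathfrak g$ and $\mathfrak f$. Measure $E_k$ in the norm $|u|+b|w|$. Proposition~\ref{prop-stability}, Minkowski's inequality, \eqref{eqn-sum} and $\beta hb\leq1/4$ give
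\begin{equation}
\label{eqn-global}
\sup_k\|E_k\|_2\leq\frac C\alpha\times
\begin{cases}\frac hb\|\omega\|_2+\frac1h\|\iota\|_2&\text{for midpoint schemes,}\\[2pt]
\|\omega\|_2+\|f\|_{L^2(\pi)}&\text{for endpoint schemes.}\end{cases}
\end{equation}
Now $\dot N_t=(\nabla^2V(Y)-\bar H)MP$, where $P$ is standard normal and independent of $Y$. Thus $\|\omega\|_2\leq2h\chi_2$. Since $\hat Y\sim\hat\pi$, letting $k\to\infty$ proves Proposition~\ref{prop-endpoint}.

For midpoint schemes, \eqref{eqn-node} shows that the position at a node is within $C\sup_k\|E_k\|_2+Ch^2\|\omega\|_2$ in $L^2$ of a vector with law $\pi$. As $h^2\leq h/(\alpha b)$, the right side of \eqref{eqn-global} also bounds $W_2(\pi_h,\pi)$, up to a constant. With $\iota\leq h\omega$ and $h\leq b$, this gives the bound $Ch\chi_2/\alpha$.

\smallskip\noindent\textbf{Second order.}
Suppose $\chi_3<\infty$. Taylor's formula and stationarity give $\|\iota\|_2\leq h^3\|\ddot N_{h/2}\|_2$. Put $S_i=M(\nabla^2\partial_iV)M$ and $\Phi_i=M^2(\nabla^2V-\bar H)e_i$. Since $\dv\Phi_i=\tr S_i$,
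\[
\ddot N^{(i)}=\big(P^\top S_iP-\tr S_i\big)+\big(\dv\Phi_i-\Phi_i\cdot\nabla V\big)\,.
\]
The first term has second moment $2\bE_\pi|S_i|_F^2$. For the second term we use
\[
\bE_\pi(\dv\Phi-\Phi\cdot\nabla V)^2=\bE_\pi\tr\big((\nabla\Phi)^2\big)+\bE_\pi\Phi^\top\nabla^2V\,\Phi\leq\bE_\pi|\nabla\Phi|_F^2+\beta\,\bE_\pi|\Phi|^2\,.
\]
This follows from two integrations by parts for smooth compactly supported fields, and extends by density to $\Phi\in H^1(\pi)$. Summing over $i$ gives $\|\ddot N_{h/2}\|_2\leq C(\chi_3+\sqrt\beta\chi_2)$. Since $\sqrt\beta\leq1/(2b)$, substitution in \eqref{eqn-global} completes the proof.
\end{proof}

\section{Concentration of the Coupling Error}
\label{app-fluctuation}

We use the following consequence of the Bakry--\'Emery criterion \cite{BGL14} and the moment inequality of Aida and Stroock \cite{AS94}. If $\zeta$ has an $\alpha_0$-strongly log-concave law, $\varphi$ is Lipschitz and $p\geq2$, then, with an absolute constant $C$,
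\begin{equation}
\label{eqn-moment}
\|\varphi(\zeta)-\bE\varphi(\zeta)\|_p\leq C\sqrt{p/\alpha_0}\;\|\nabla\varphi(\zeta)\|_p\,.
\end{equation}
Take $p=\Lambda$, so that $(n+d)^{1/\Lambda}\leq e$. Every Lipschitz random vector $W=W(\zeta)$ in $\bR^d$ then satisfies
\begin{equation}
\label{eqn-max}
\big\||W-\bE W|_*\big\|_\Lambda+\big\||W-\bE W|_{\ell^\infty}\big\|_\Lambda\leq C\sqrt{\Lambda/\alpha_0}\;\|\nabla W\|_\Lambda\,,
\end{equation}
where the Jacobian $\nabla W$ is measured in operator norm.

\begin{proof}[Proof of Proposition~\ref{prop-fluctuation}]
Up to any finite time, $X$ and $Y$ are $C^1$ functions of a vector $\zeta$ that consists of the initial state, $y$, and the refreshments $\xi_j$. Its law is $\min(\alpha,1)$-strongly log-concave. Let $P$ be the momentum of $Y$, which is standard normal at every time. A prime will denote the derivative with respect to $\zeta$ along an arbitrary unit vector. None of the bounds below depends on that vector.

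\smallskip\noindent\textbf{The two paths are Lipschitz.}
The pair $(Y',P')$ solves \eqref{eqn-linear} with $H=\nabla^2_{xx}V$. The forcing consists of $-\nabla^2_{xy}V\,y'\,\rd t$ and the atoms $\sqrt{1-\eta^2}\,\xi_j'$. The first part contributes at most $C$ in Proposition~\ref{prop-stability}. By Cauchy--Schwarz, the atoms contribute at most
\[
Cb\sqrt{1-\eta^2}\,\Big(\sum_{j\geq0}e^{-2\varrho\tau j}\Big)^{1/2}\leq C\Big(\frac{b(1-\eta)}{\alpha\tau}\Big)^{1/2}\leq C\,.
\]
Thus $|Y'|\leq C$, and the same argument gives $|X'|\leq C$. With \eqref{eqn-max}, this proves the last assertion of the proposition.

During one cycle the force changes $P'$ by at most $C\tau$. Unrolling the refreshments gives
\[
|P'|\leq1+\frac{C\tau}{1-\eta}+\sqrt{1-\eta^2}\,\Big(\sum_{j\geq0}\eta^{2j}\Big)^{1/2}\leq C\,.
\]

\smallskip\noindent\textbf{The derivative of the error.}
Let $\nu$ be the quadrature measure of the scheme. Put $T(t)=(\nabla_xV(Y(t),y))'$ and $H(t)=\nabla^2_{xx}V(X(t),y)$. By Assumption~\ref{ass-slow},
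\[
(\nabla_xV(X,y))'=HZ'+T+\rho\,,\qquad|\rho|\leq CL|Z|_*\,.
\]
Hence $Z'$ solves \eqref{eqn-linear} with zero initial data and $\mathfrak f=-\rho\,\rd\nu+T\,(\rd t-\rd\nu)$. We have $|T|\leq C$, and on the step $I_k=[kh,(k+1)h]$,
\[
|T(t)-T(kh)|\leq C\omega_k\,,\qquad\omega_k\coloneqq h+L\int_{I_k}|P(s)|_*\,\rd s\,.
\]
By \eqref{eqn-max}, $\|\omega_k\|_\Lambda\leq Ch(1+L\sqrt\Lambda)\leq Ch$.

On $I_k$, counting only the atoms of $\nu$ that belong to this step, define
\[
r(t)=T(kh)\int_{[kh,t]}(t-s)\,(\rd s-\nu(\rd s))\,.
\]
Then $|r|\leq Ch^2$. Both $r$ and its velocity vanish at the end of the step, because $\nu$ integrates affine functions exactly. The difference $Z'-r$ therefore solves \eqref{eqn-linear} with forcing
\[
\mathfrak f=-(Hr+\rho)\,\rd\nu+(T-T(kh))(\rd t-\rd\nu)\qquad\text{on }I_k\,.
\]
Apply Proposition~\ref{prop-stability} and take the supremum over unit directions. This gives
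\begin{equation}
\label{eqn-jacobian}
|\nabla Z(t)|\leq Ch^2+Cb\sum_{kh\leq t}e^{-\varrho(t-kh)}\Big(h\omega_k+L\int_{I_k}|Z|_*\,\rd\nu\Big)\,.
\end{equation}

\smallskip\noindent\textbf{Closing the estimate.}
Let $\mathcal L=\limsup_t\|\nabla Z(t)\|_\Lambda$ along the nodes. It is finite by the first part of the proof. Taking $L^\Lambda$ norms in \eqref{eqn-jacobian} and using \eqref{eqn-sum} and \eqref{eqn-max}, we obtain
\[
\mathcal L\leq Ch+CL\limsup_t|\bE Z(t)|_*+CL\sqrt\Lambda\,\mathcal L\,.
\]
For small $c_0$ the last term is at most $\mathcal L/2$. Another application of \eqref{eqn-max} proves \eqref{eqn-fluctuation}.
\end{proof}

\section{Sampling Bias Bounds}
\label{app-assembly}

\subsection{The mean}

\begin{proof}[Proof of Lemma~\ref{lem-mean}]
Run the scheme from its invariant law. Since $\bE_\pi\nabla V=0$, at each node
\[
\bE\nabla V(X(t))=\bar H(\bE X(t)-\mu)+F_t\,.
\]
Take expectations in \eqref{eqn-quadrature}. The periodic function $u(t)=\bE X(t)-\mu+\bar H^{-1}\bar F$ then solves \eqref{eqn-linear} with $H=\bar H$ and $\mathfrak f=-(F_t-\bar F)\,\rd\nu$. Apply Proposition~\ref{prop-stability} and let $t\to\infty$. If $e_1$ is an eigenvector of $\bar H$, the first coordinate solves a scalar system of the same form.
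\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-first-coordinate}]
The reflection of the last $d-1$ coordinates preserves $\pi$. By uniqueness it also preserves $\pi_h$. Hence $\mu$, $\mu_h$ and $\bar He_1$ are multiples of $e_1$. Since $\nabla N^{(1)}=\nabla\partial_1V-\bE_\pi\nabla\partial_1V$ and $\bE_\pi|x-\mu|^2\leq d/\alpha$,
\[
|\nabla N^{(1)}(x)|\leq L_1\big(|x-\mu|+\sqrt{d/\alpha}\big)\,.
\]
Let $\tilde\pi=\pi$ for midpoint schemes and $\tilde\pi=\hat\pi$ for endpoint schemes. We have $\bE_\pi|\nabla V|^2\leq\beta d$, $\chi_2\leq\beta\sqrt d$ and $\|f\|_{L^2(\pi)}\leq C\sqrt d$. By Theorem~\ref{thm-midpoint} and Proposition~\ref{prop-endpoint}, both $\tilde\pi$ and $\pi_h$ thus have second moment at most $Cd$ about $\mu$. An optimal coupling and Cauchy--Schwarz give, at every node,
\[
|\bE_{\pi_h}N^{(1)}-\bE_{\tilde\pi}N^{(1)}|\leq CL_1\sqrt d\;W_2(\pi_h,\tilde\pi)\,.
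\]
For midpoint schemes, conclude with Lemma~\ref{lem-mean} for $\bar F=0$ and Theorem~\ref{thm-midpoint}.

For endpoint schemes, take $\bar F=\bE_\pi f$ and use Proposition~\ref{prop-endpoint}. It remains to compute $\bar F^{(1)}$. By $\bE_\pi\nabla V=0$, Taylor's formula and integration by parts,
\[
\begin{aligned}
\bar F^{(1)}&=\bE_\pi[\nabla\partial_1V\cdot D\nabla V]+O(L_1h^4d)\\
&=\bE_\pi\tr(D\nabla^2\partial_1V)+O(L_1h^4d)=\frac{h^2}8\,\bE_\pi\partial_1\Delta V+O(L_1h^4d)\,.
\end{aligned}
\]
This proves the expansion.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm-mean}]
Apply Proposition~\ref{prop-fluctuation} without the variables $y$. We have $Y(t)\sim\pi$. Along a fixed node of the cycle, the law of $X(t)$ converges to $\pi_h$ in $W_2$, so $\bE Z(t)\to\mu_h-\mu$. This proves the bound in (a). If $V$ is even, then $\mu=\mu_h=0$ at every node.

Let $B\geq B_*$ be the maximum of $|\mu_h-\mu|$ over the nodes. Part (a) and $L\sqrt\Lambda\leq1$ imply, for both kinds of scheme,
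\begin{equation}
\label{eqn-total}
\Winf(\pi_h,\pi)\leq C(h\sqrt\Lambda+B)\,.
\end{equation}
For (b), couple $X\sim\pi_h$ and $Y\sim\pi$ optimally for $W_2$. On the segment between them,
\[
|\nabla^2V-\bar H|\leq L\big(|X-\mu|_*+|Y-\mu|_*+\bE|Y-\mu|_*\big)\,.
\]
The right side has $L^2$ norm at most $CL(\sqrt\Lambda+B)$, by \eqref{eqn-max} and the last assertion of Proposition~\ref{prop-fluctuation}. Theorem~\ref{thm-midpoint} then gives
\[
|F_t|\leq\bE|N(X)-N(Y)|\leq CL(\sqrt\Lambda+B)\,h\chi_2\,.
\]
By Lemma~\ref{lem-mean}, $B$ satisfies the same bound. If $hL\chi_2\leq c_0$ and $c_0$ is small, it follows that $B\leq Ch\sqrt\Lambda\,L\chi_2$. Substitute this in \eqref{eqn-total}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-regression}]
\noindent\textbf{Part (a).}
Assumption~\ref{ass-slow} holds with $\theta_j=a_j/\ell$ and $L=\ell$. For $x\sim\pi$, put
\[
c_j=\phi_j''(a_j\cdot x)-\bE_\pi\phi_j''(a_j\cdot x)\,,\qquad\delta_j=a_j\cdot D\nabla V(x)\,.
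\]
Both are centered and Lipschitz, so \eqref{eqn-moment} gives $\|c_j\|_4\leq C\ell$ and $\|\delta_j\|_4\leq Ch^2|a_j|$. We have $\nabla^2V-\bar H=A^\top\diag(c_j)A$, whose squared Frobenius norm is at most $\sum_jc_j^2|a_j|^2$. Also, $f$ is $A^\top$ applied to a vector with entries bounded by $(|c_j|+|\delta_j|)|\delta_j|$. Since $\sum_j|a_j|^2\leq d$,
\begin{equation}
\label{eqn-glm}
\chi_2\leq C\ell\sqrt d\,,\qquad\|f\|_{L^2(\pi)}\leq Ch^2\ell\sqrt d\,.
\end{equation}
The midpoint bound follows from Theorem~\ref{thm-mean}(b). For endpoint schemes, $\hat\pi$ has mean $\mu$. Proposition~\ref{prop-endpoint} therefore gives $B\leq Ch\ell\sqrt d$, and \eqref{eqn-total} applies.

\smallskip\noindent\textbf{Part (b).}
The joint potential is $V(x,y)=\frac12|x|^2+\sum_j\phi(y^{(j)}-a_j\cdot x)$. The map $(x,y)\mapsto(x,y-Ax)$ and its inverse have norm at most $2$. Hence $V$ satisfies Assumption~\ref{ass-convex} with constants depending only on $\phi$. Its full Hessian satisfies Assumption~\ref{ass-slow} in $x$ with $L=2\ell$, once $c$ is small.

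Since $V$ is jointly even, the error $Z(t)$ in Proposition~\ref{prop-fluctuation} is an odd function of a symmetric random vector. Thus $\bE Z(t)=0$. Given $y$, the law of $Y(t)$ is $\pi^y$ and that of $X(t)$ converges to $\pi_h^y$. The claim follows from \eqref{eqn-fluctuation} and Fatou's lemma.
\end{proof}

\subsection{The two examples}

\begin{proof}[Proof of Theorem~\ref{thm-separation}]
Constants in this proof depend only on $G$. Write $V(x)=\frac12|x|^2+\varepsilon d\,g(x/\sqrt d)$ with $g(u)=G(u^{(1)},|u|^2)$. The function $g$ is supported in a ball of fixed radius. Each of its first three derivatives is a sum of boundedly many tensor products of $e_1$, $u$ and at most one identity matrix, with bounded coefficients. These derivatives thus have bounded operator norms, and $|\nabla^3g|_F\leq C\sqrt d$. In particular $|\nabla^2V-I|\leq C\varepsilon$, which gives Assumption~\ref{ass-convex} for small $\varepsilon$. Moreover,
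\[
\chi_2+\chi_3\leq C\varepsilon\,,\qquad L_1\leq C\varepsilon/\sqrt d\,,\qquad\|f\|_{L^2(\pi)}\leq C\varepsilon h^2\sqrt d\,.
\]
Part (a) now follows from Theorem~\ref{thm-midpoint}.

For part (b), differentiation gives
\[
\partial_1\Delta V(x)=2\varepsilon\sqrt d\;\psi(x/\sqrt d)+O(\varepsilon/\sqrt d)\,,\qquad
\psi(u)=(\partial_{sr}G+2s\,\partial_{rr}G)(u^{(1)},|u|^2)\,.
\]
The function $\psi$ is bounded and $C$-Lipschitz, and it equals $1$ when $(u^{(1)},|u|^2)$ is near $(0,1)$. So $\psi(x/\sqrt d)$ has mean $1+O(d^{-1/2})$ under $\mathcal N(0,I)$. Synchronous coupling of the two overdamped Langevin diffusions gives
\[
W_2(\pi,\mathcal N(0,I))\leq\sup_x|\nabla V(x)-x|\leq C\varepsilon\sqrt d\,.
\]
Therefore $\bE_\pi\partial_1\Delta V=2\varepsilon\sqrt d\,(1+O(\varepsilon+d^{-1/2}))$. Since $\bar H_{11}=1+O(\varepsilon)$, Proposition~\ref{prop-first-coordinate} yields
\[
\mu_h^{(1)}-\mu^{(1)}=-\frac\varepsilon4\,h^2\sqrt d\,\big(1+O(\varepsilon+h^2+d^{-1/2})\big)+O(\varepsilon^2h)\,.
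\]
If $d^{-1/2}\leq h\leq h_0$, the total relative error is $O(\varepsilon+h_0)$. Choose $\varepsilon$ and $h_0$ so that it is at most $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-logistic}]
Put $a_j=z_j/\sqrt n$ and $\ell=\sqrt{d/n}\leq n^{-1/8}$. Then $A^\top A=I$, and for large $n$ the potential satisfies the hypotheses of Corollary~\ref{cor-regression}(a). It is even in the last $d-1$ coordinates. From $\nabla^2\partial_1V=n^{-1/2}A^\top\diag(\phi'''(a_j\cdot x))A$ we get $L_1\leq n^{-1/2}$, that is, $L_1\sqrt d\leq\ell$.

\smallskip\noindent\textbf{Averages under $\pi$.}
Write $\mu=\sqrt n\,t\,e_1$, so that $a_j\cdot\mu=t$. The Poincar\'e inequality gives $\|a_j\cdot x-t\|_2\leq\ell$. The identity $\bE_\pi\partial_1V=0$ reads
\[
t+\frac1n\sum_j\bE_\pi\phi'(a_j\cdot x)=\frac14\,.
\]
Hence $t=t_0+O(\ell)$, and
\begin{equation}
\label{eqn-logistic-main}
\bar H_{11}=1+\phi''(t_0)+O(\ell)\,,\qquad\bE_\pi\partial_1\Delta V=\frac d{\sqrt n}\big(\phi'''(t_0)+O(\ell)\big)\,.
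\end{equation}

\smallskip\noindent\textbf{The third derivative.}
With $\kappa_j=\phi'''(a_j\cdot x)-\phi'''(t)$,
\[
\nabla^3V(x)=\phi'''(t)\sum_ja_j^{\otimes3}+\sum_j\kappa_ja_j^{\otimes3}\,.
\]
By the symmetry and orthogonality of the design, an entry of $\sum_ja_j^{\otimes3}$ vanishes unless one index is $1$ and the other two agree. There are $3d-2$ such entries, each equal to $n^{-1/2}$. The second tensor is $A^\top$ times the matrix with rows $\kappa_j\,a_j\otimes a_j$. Its Frobenius norm is thus at most $\ell^2(\sum_j\kappa_j^2)^{1/2}\leq C\ell^2|x-\mu|$. It follows that
\[
\chi_2\leq\chi_3\leq C(\ell+\ell^2\sqrt d)\,.
\]
Theorem~\ref{thm-midpoint} now gives the $W_2$ bound for midpoint schemes.

\smallskip\noindent\textbf{Conclusion.}
Since $n\geq d^{4/3}$, we have $L_1\sqrt d\,\chi_2\leq C(\ell^2+d^2/n^{3/2})\leq C$. By Proposition~\ref{prop-first-coordinate}, $\mu_h-\mu=\delta e_1$ with $\delta=O(h)$ for midpoint schemes. For endpoint schemes, \eqref{eqn-glm} and \eqref{eqn-logistic-main} give instead
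\[
\delta=-\big(c_\star+O(h^2+\ell)\big)\frac{h^2d}{\sqrt n}+O(h)\,.
\]
These estimates hold at every node. In both cases $L|\delta e_1|_*=|\delta|/\sqrt n=O(h)$, so $LB_*=O(h)$. Theorem~\ref{thm-mean}(a) then yields
\[
|\delta|\leq\Winf(\pi_h,\pi)\leq|\delta|+Ch\sqrt{\log n}\,,
\]
which proves the remaining assertions.
\end{proof}

\end{document}
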